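\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Sharp Conditions for Nonsmooth Steepest Descent\\
with Exact Line Search in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and He proved that steepest descent by proximal subgradients, with exact
line search, has only stationary cluster points when the objective is
uniformly prox-regular and its subdifferential is Lipschitzian. We obtain the
same conclusion, for the same algorithm, for every lower semicontinuous and
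bounded below function on a Hilbert space whose proximal subgradients form
uniformly acute angles near each nonstationary point. For finite convex
functions on $\R^m$ with bounded level sets, this condition is also necessary
when the subgradients may be chosen freely. We then show that subgradients of
least norm allow the method to pass kinks with arbitrarily obtuse angles,
provided that the kinks are sufficiently round. For the sum of a smooth convex
function and a norm $\sqrt{\ip{Qx}{x}}$, every cluster point is a minimizer if
the condition number of $Q$ is at most $3$, and the constant $3$ is optimal.
\end{abstract}

\section{Introduction}

Cauchy's steepest descent method minimizes a function along the ray opposite
to its gradient and repeats this step from the point obtained. Its cluster
points are stationary when the function is continuously differentiable. Results
of this kind go back to Curry \cite{Cu} and were extended to normed spaces by
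Byrd and Tapia \cite{BT} and Penot \cite{Pe}. Wei and He \cite{WH} replaced the
gradient by an arbitrary proximal subgradient. They proved stationarity of
cluster points in Hilbert space under uniform prox-regularity and a Lipschitz
condition on the subdifferential. Such hypotheses force differentiability (cf.\
\cite{BBEM} and the proof of Proposition \ref{p:classes}), so their theorem
does not reach functions with a kink in the initial level set.

For functions with kinks, the closest positive results known to us concern
upper-$C^1$ and upper-$C^2$ functions, whose kinks are concave. They use
backtracking searches; see Noll \cite{No} and the recent work of Kanzow and
Lehmann \cite{KL}. At convex kinks the method can converge to a nonstationary
point. This was shown for exact searches by Wolfe \cite{Wo} (see also
\cite{HL}), and for Armijo--Wolfe searches by Asl and Overton \cite{AO}. The
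usual remedies, such as bundle methods, gradient sampling and subgradient
regularization, change the search direction (cf.\ \cite{LC} and its
references).

In this paper we keep both the direction and the line search, and we ask which
kinks can stop the method. The first answer (Theorem \ref{t:main}) is that a
nonstationary cluster point requires nearby subgradients whose angle is, in the
limit, at least $\pi/2$. This needs neither prox-regularity nor continuity of
the function or of its subdifferential. It contains the theorem of Wei and He,
where the limiting angle is zero, and its one-sided form covers upper-$C^1$
functions. The second answer (Theorem \ref{t:round}) is that a strictly
descending sequence cannot be stopped by a sufficiently round kink of a convex
function, however large the angles are. The mechanism is different: near such a
kink, a suitable norm of the subgradient would have to drop by a fixed amount
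at every step. Both thresholds are optimal.

Section 2 collects the notation and recalls the algorithm and theorem of
\cite{WH}. Section 3 proves the two results, applies them to convex functions
and gives the examples showing optimality. Section 4 contains concluding
remarks.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space with closed unit ball $B_H$, the open
ball of center $x$ and radius $\delta$ is $B(x,\delta)$, and $d(x,S)$ is the
distance from $x$ to $S$. Cluster points are taken in the norm topology.

Let $f:H\to\R\cup\{+\infty\}$ be lower semicontinuous and $x\in\dom f$. The
\emph{proximal subdifferential} $\partial_pf(x)$ consists of the vectors $v$
for which there is $\sigma\ge0$ with
\[
f(y)\ge f(x)+\ip{v}{y-x}-\sigma\|y-x\|^2\quad\text{for all $y$ near $x$}.
\]
It is empty outside $\dom f$. The \emph{limiting subdifferential}
$\partial f(x)$ consists of the weak limits of sequences
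$v_k\in\partial_pf(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. We call $x$
\emph{stationary} if $0\in\partial f(x)$. This is the case whenever
$f(y)\ge f(x)-o(\|y-x\|)$; see \cite{Mo}. The one-sided directional derivative
is denoted by $f'(x;h)$. A function $g$ is \emph{strictly differentiable} at
$x$ if, for each $\varepsilon>0$, the function $g-\ip{\nabla g(x)}{\cdot}$ is
$\varepsilon$-Lipschitz on some ball around $x$.

For convex $f$ both subdifferentials equal that of convex analysis. If such an
$f$ is finite and continuous at $x$, then
$f'(x;h)=\max_{w\in\partial f(x)}\ip wh$, and $f$ is G\^ateaux differentiable
at $x$ exactly when $\partial f(x)$ is a singleton \cite{Ph}. In particular,
\begin{equation}\label{e:least}
f'(x;-v)=-\|v\|^2\quad\text{for the element $v$ of least norm in }\partial f(x).
\end{equation}

We use two results from \cite{CLSW}. The Density Theorem (Chapter 1, Theorem
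3.1) says that each $x\in\dom f$ is the limit of points $x_k$ with
$\partial_pf(x_k)\ne\emptyset$ and $f(x_k)\to f(x)$. The second is the
following case of the mean value inequality (Chapter 3, Theorem 2.6).

\begin{proposition}\label{p:mvi}
Let $f$ be lower semicontinuous and bounded below. Let $x\in\dom f$, $y\in H$,
$\varepsilon>0$, and let $r<f(y)-f(x)$ be real. Then there are $z\in H$ and
$w\in\partial_pf(z)$ such that
\[
d(z,[x,y])<\varepsilon,\qquad f(z)<f(x)+|r|+\varepsilon,\qquad r<\ip{w}{y-x}.
\]
\end{proposition}

The method of \cite{WH} is as follows.

\medskip
\noindent\textbf{Algorithm NSDM.} \emph{Start from $x_0$ with
$\partial_pf(x_0)\neq\emptyset$. Given $x_n$, choose $v_n\in\partial_pf(x_n)$
and stop if $v_n=0$. Otherwise put $u_n:=-v_n/\|v_n\|$ and
$x_{n+1}:=x_n+t_nu_n$, where $t_n\ge0$ satisfies}
\begin{equation}\label{e:exact}
f(x_n+t_nu_n)=\min_{t\ge0}f(x_n+tu_n).
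\end{equation}

A run that stops does so at a stationary point, so we consider only infinite
runs. We write $\Omega:=\{x\in H:f(x)\le f(x_0)\}$ and
$B(\Omega,\delta):=\{x:d(x,\Omega)<\delta\}$.

\begin{theorem}[{\cite[Theorem 3.1]{WH}}]\label{t:WH}
Let $f$ be lower semicontinuous and bounded below. Assume that, for some
$\delta,L>0$, $f$ is uniformly prox-regular on $B(\Omega,\delta)$ and
\begin{equation}\label{e:lip}
\partial_pf(y)\subset\partial_pf(z)+L\|y-z\|B_H
\quad\text{whenever } y\in\Omega,\ \|y-z\|<\delta.
\end{equation}
Then $\partial_pf$ has nonempty values on $\Omega$, and all cluster points of
Algorithm NSDM are stationary.
\end{theorem}

Uniform prox-regularity is meant in the sense of \cite{BeT}. We need only the
following consequence, valid after decreasing $\delta$ and increasing $L$:
\begin{equation}\label{e:prox}
f(z)\ge f(y)+\ip{w}{z-y}-\tfrac L2\|z-y\|^2
\quad\text{if } y\in B(\Omega,\delta),\ w\in\partial_pf(y),\ \|z-y\|<\delta.
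\end{equation}

\section{Steepest Descent at Acute and Round Kinks}

We first treat arbitrary choices of subgradients and then strictly descending
sequences. Both results are afterwards applied to convex functions. The
following condition replaces \eqref{e:lip} and \eqref{e:prox}.

\begin{definition}\label{d:acute}
Let $f$ be lower semicontinuous and $\bar x\in\dom f$. We call $f$
\emph{acute} at $\bar x$ if there are $c\in(0,1]$ and $\delta>0$ such that
\begin{equation}\label{e:acute}
\ip vw\ge c\|v\|\|w\|
\end{equation}
for all $x,y\in B(\bar x,\delta)$, $v\in\partial_pf(x)$ and
$w\in\partial_pf(y)$.

We call $f$ \emph{forward acute} at $\bar x$ if there are $c\in(0,1]$ and
$\delta>0$ with the following weaker property. For each $x\in B(\bar x,\delta)$
and each nonzero $v\in\partial_pf(x)$ there is $\eta>0$ such that
\eqref{e:acute} holds for all $w\in\partial_pf(y)$ with
$d(y,[x,x-\delta v/\|v\|])<\eta$.
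\end{definition}

\begin{proposition}\label{p:classes}
{\rm(i)} Under the hypotheses of Theorem \ref{t:WH}, $\partial_pf$ has nonempty
values on $\Omega$, and $f$ is acute at each nonstationary point of $\Omega$,
with $c$ arbitrarily close to $1$.

{\rm(ii)} Let $f$ be Lipschitz near a nonstationary point $\bar x$. Assume that
for each $\varepsilon>0$ there is $\delta>0$ with
\begin{equation}\label{e:upper}
f(z)\le f(y)+\ip w{z-y}+\varepsilon\|z-y\|
\quad\text{for all } y,z\in B(\bar x,3\delta),\ w\in\partial_pf(y),
\end{equation}
as is the case for upper-$C^1$ functions. Then $f$ is forward acute at $\bar x$.
\end{proposition}

\begin{proof}
(i) Let $\bar x\in\Omega$. If $\bar x$ is a local minimizer, then
$0\in\partial_pf(\bar x)$. Otherwise the Density Theorem gives
$y\in B(\bar x,\delta)$ with $f(y)<f(\bar x)$ and $\partial_pf(y)\ne\emptyset$,
and then $\partial_pf(\bar x)\ne\emptyset$ by \eqref{e:lip}.

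Fix $\bar v\in\partial_pf(\bar x)$. For $z\in B(\bar x,\delta)$, condition
\eqref{e:lip} provides an element of $\partial_pf(z)$ within
$L\|z-\bar x\|$ of $\bar v$. Applying \eqref{e:prox} at $\bar x$ and at $z$, we
get
\[
-\tfrac L2\|z-\bar x\|^2\le f(z)-f(\bar x)-\ip{\bar v}{z-\bar x}
\le\tfrac{3L}2\|z-\bar x\|^2 .
\]
Let $0<\rho<\delta/2$, $\|y-\bar x\|\le\rho$, $w\in\partial_pf(y)$ and
$\|h\|=\rho$. Then
\[
\ip wh\le f(y+h)-f(y)+\tfrac L2\rho^2\le\ip{\bar v}h+7L\rho^2 .
\]
Thus $\|w-\bar v\|\le7L\rho$. If $\bar x$ is nonstationary, then $\bar v\ne0$,
and the assertion follows by taking $\rho$ small.

(ii) There are $\mu,K>0$ such that all proximal subgradients near $\bar x$ have
norms in $[\mu,K]$. Put $\varepsilon:=\mu/4$ and take $\delta$ so that these
bounds and \eqref{e:upper} hold on $B(\bar x,3\delta)$. Let
$x\in B(\bar x,\delta)$, $v\in\partial_pf(x)$ and $u:=-v/\|v\|$. Choose
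$\sigma\in(0,\delta)$ with
\[
f(x-\sigma u)\ge f(x)+\sigma(\|v\|-\varepsilon),
\]
and put $\eta:=\varepsilon\sigma/(2K+2\varepsilon)$. If $0\le t\le\delta$,
$\|y-x-tu\|<\eta$ and $w\in\partial_pf(y)$, then \eqref{e:upper} gives
\begin{align*}
f(y)&\le f(x)-t(\|v\|-\varepsilon)+\varepsilon\sigma/2,\\
f(x-\sigma u)&\le f(y)+(t+\sigma)(\varepsilon-\ip wu)+\varepsilon\sigma/2 .
\end{align*}
The three inequalities imply
$(t+\sigma)(\|v\|-2\varepsilon+\ip wu)\le\varepsilon\sigma$. Hence
$-\ip wu\ge\|v\|-3\varepsilon\ge\mu/4$, and \eqref{e:acute} holds with
$c=\mu/(4K)$.
\end{proof}

For a general lower semicontinuous function the minimum in \eqref{e:exact} need
not be attained, and a minimizer need not have a proximal subgradient. We
therefore allow tolerances $\beta_n\ge0$ with $\sum_n\beta_n<\infty$, and
require only that
\begin{equation}\label{e:relaxed}
\partial_pf(x_{n+1})\ne\emptyset,\qquad
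f(x_{n+1})\le\inf_{t\ge0}f(x_n+tu_n)+\beta_n .
\end{equation}
Every infinite run of Algorithm NSDM satisfies \eqref{e:relaxed} with
$\beta_n=0$. If $\beta_n>0$ and $f$ is bounded below, the Density Theorem
always supplies such a point $x_{n+1}$, as close to the search ray as desired.

\begin{theorem}\label{t:main}
Let $f:H\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below. Let
$\{x_n\}$ be generated by Algorithm NSDM, or more generally by
\eqref{e:relaxed}, with any choice of the subgradients. Let $\bar x$ be a
cluster point at which $f$ is either
\begin{itemize}
\item[\rm(a)] acute, or
\item[\rm(b)] continuous and forward acute.
\end{itemize}
Then $0\in\partial f(\bar x)$. In particular, if {\rm(a)} or {\rm(b)} holds at
each nonstationary point of $\Omega$, then all cluster points of Algorithm NSDM
are stationary.
\end{theorem}

\begin{proof}
Since $f(x_{n+1})\le f(x_n)+\beta_n$ and $f$ is bounded below, $f(x_n)$ has a
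finite limit $\ell$. Lower semicontinuity gives $f(\bar x)\le\ell$. For
Algorithm NSDM this also shows that $\bar x\in\Omega$.

Suppose that $0\notin\partial f(\bar x)$. Then there are $\mu,\rho>0$ such that
\begin{equation}\label{e:mu}
\|w\|\ge\mu\quad\text{whenever } w\in\partial_pf(z),\ \|z-\bar x\|<\rho,\
f(z)<f(\bar x)+\rho .
\end{equation}
Indeed, otherwise we could find $z_k\to\bar x$ with
$\limsup f(z_k)\le f(\bar x)$ and $w_k\in\partial_pf(z_k)$ with $w_k\to0$.
Lower semicontinuity would give $f(z_k)\to f(\bar x)$, and $\bar x$ would be
stationary.

Take $c,\delta$ from Definition \ref{d:acute}, and fix $\tau>0$ with
$3\tau<\min\{\delta,\rho,\rho/\mu\}$. Put
\[
y_n:=x_n+\tau u_n,\qquad r:=-c\mu\tau/2 .
\]
By \eqref{e:relaxed}, $\liminf_nf(y_n)\ge\ell\ge f(\bar x)$.

In case (a), choose $n$ with $\|x_n-\bar x\|<c\tau/2$ and $f(y_n)-f(\bar x)>r$.
Apply Proposition \ref{p:mvi} to the segment $[\bar x,y_n]$ with
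$\varepsilon=\min\{\tau,\mu\tau\}$. The resulting $z$ and $w\in\partial_pf(z)$
satisfy $\|z-\bar x\|<3\tau$ and $f(z)<f(\bar x)+3\mu\tau$. So $\|w\|\ge\mu$ by
\eqref{e:mu}, and $\ip w{u_n}\le-c\|w\|$ by \eqref{e:acute}. Therefore
\[
r<\ip w{x_n-\bar x}+\tau\ip w{u_n}\le-\frac{c\tau}2\|w\|\le r,
\]
which is impossible.

In case (b), continuity gives $\ell=f(\bar x)$. Choose $n$ with
$\|x_n-\bar x\|<\tau$, $f(x_n)<f(\bar x)+\mu\tau$ and $f(y_n)-f(x_n)>r$. Let
$\eta$ correspond to $(x_n,v_n)$ in Definition \ref{d:acute}. Apply Proposition
\ref{p:mvi} to $[x_n,y_n]$ with $\varepsilon=\min\{\tau,\mu\tau,\eta\}$. Again
$\|z-\bar x\|<3\tau$ and $f(z)<f(\bar x)+3\mu\tau$, so both \eqref{e:mu} and
\eqref{e:acute} apply to $w$. Hence
\[
r<\tau\ip w{u_n}\le-c\mu\tau<r,
\]
which is again impossible.
\end{proof}

\begin{remark}
(i) By Proposition \ref{p:classes}, Theorem \ref{t:main} contains Theorem
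\ref{t:WH} and covers upper-$C^1$ functions. For locally Lipschitz functions on
$\R^m$, case (a) can also be obtained by Zangwill's classical closedness
argument \cite{Za}. That argument uses continuity of $f$ and compactness of the
set of directions, neither of which is available here.

(ii) Let $h$ be convex and $C^1$, and let $\varphi:\R\to\R$ be nondecreasing,
lower semicontinuous and bounded below. Put $f=\varphi\circ h$. Where
$\nabla h(x)\ne0$, each $v\in\partial_pf(x)$ satisfies $\ip vu\le0$ whenever
$\ip{\nabla h(x)}u<0$, so $v$ is a nonnegative multiple of $\nabla h(x)$. Thus
$f$ is acute at all nonstationary points, although it may have a dense set of
jumps.

(iii) Let $f=g+h$ be bounded below, where $g$ is $C^1$ and $h$ is any
$K$-Lipschitz function. Then $\partial_pf(x)\subset\nabla g(x)+KB_H$. If
$\|\nabla g(\bar x)\|>\sqrt2K$, then $\bar x$ is nonstationary, and the angles
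between nearby subgradients and $\nabla g(\bar x)$ are uniformly less than
$\pi/4$. So every cluster point satisfies $\|\nabla g(\bar x)\|\le\sqrt2K$.
\end{remark}

The right angle cannot be admitted, even when the algorithm never has a choice
to make. The zigzags in the next example and in Example \ref{x:three} are
modelled on Wolfe's \cite{Wo}.

\begin{example}\label{x:right}
On $\R^2$ consider the strongly convex function and the sequence
\[
f(\xi,\zeta):=\xi+|\zeta|+\tfrac12(\xi^2+3\zeta^2),\qquad
x_n:=2^{-n}\big(1,(-1)^n/3\big).
\]
We have $\nabla f(x_n)=(1+2^{-n})(1,(-1)^n)$ and
$x_n-x_{n+1}=2^{-n-1}(1,(-1)^n)$. Consecutive gradients are orthogonal, so
$\{x_n\}$ is the unique run of Algorithm NSDM from $x_0$. Its limit $0$ is not
stationary, and the largest angle in $\partial f(0)=\{1\}\times[-1,1]$ is
exactly $\pi/2$.
\end{example}

We now turn to kinks with larger angles, where the shape of the subdifferential
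matters. Let $Q$ be a bounded, self-adjoint, positive and invertible operator
on $H$. Put
\[
\|x\|_Q:=\sqrt{\ip{Qx}x},\qquad \|v\|_*:=\sqrt{\ip{Q^{-1}v}v},\qquad
\kappa=\kappa(Q):=\|Q\|\,\|Q^{-1}\| .
\]
The norms $\|\cdot\|_Q$ and $\|\cdot\|_*$ are dual to each other.

\begin{definition}
Let $R\ge1$. A continuous, positively homogeneous function $p:H\to\R$ is
\emph{$(Q,R)$-round} if $p-\|\cdot\|_Q$ and $R\|\cdot\|_Q-p$ are convex. We say
that $f$ has a \emph{$(Q,R)$-round kink} at $\bar x$ if
$f(x)=g(x)+p(x-\bar x)$ near $\bar x$, where $p$ is $(Q,R)$-round and $g$ is
strictly differentiable at $\bar x$. We set
\[
\Lambda:=R\max\{0,\ R(\kappa+1)-4\}.
\]
\end{definition}

The basic example is $p=\|\cdot\|_Q$ with $R=1$, for which
$\Lambda=\max\{0,\kappa-3\}$. When $Q$ is a multiple of the identity,
$\Lambda=0$ for all $R\le2$. Adding a linear function to $p$ preserves
roundness.

The two convex functions in the definition are continuous and sublinear, hence
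Lipschitz. Their sum is differentiable away from $0$, so each of them is
G\^ateaux differentiable there. A sublinear function dominates the linear forms
given by its subgradients. Thus, for $x\neq0$, $z:=x/\|x\|_Q$ and
$a:=\nabla p(x)$,
\begin{equation}\label{e:round}
0\le\|y\|_Q-\ip{Qz}y\le p(y)-\ip ay\le R\big(\|y\|_Q-\ip{Qz}y\big)
\quad\text{for all }y\in H .
\end{equation}
In particular $p(x)=\ip ax$.

\begin{proposition}\label{p:key}
Let $p$ be $(Q,R)$-round, and suppose that $p(e)=-s<0$ for some $e$ with
$\|e\|_Q=1$. Let $x,x'\ne0$, $z:=x/\|x\|_Q$, $a:=\nabla p(x)$ and
$a':=\nabla p(x')$. Then
\[
\|a'\|_*^2-\|a\|_*^2\le2(\Lambda-s^2-2s)-4\ip{a'}z+2\|Q^{-1}\|\ip a{a'} .
\]
\end{proposition}

\begin{proof}
Taking $y=e$ in \eqref{e:round} gives $\ip{a-Qz}e\le-1-s$. Hence
$\|a-Qz\|_*\ge1+s$, that is,
\begin{equation}\label{e:k1}
2\ip az\le\|a\|_*^2-s^2-2s .
\end{equation}
For all $y$ we also have $\ip{a'}y\le p(y)\le\ip{a-RQz}y+R\|y\|_Q$. Hence
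$\|a'-a+RQz\|_*\le R$. With $b:=\|a-a'\|_*^2$, this reads
$b\le2R\ip{a-a'}z$. It follows that $b\le4R^2$ and, by \eqref{e:k1}, that
\begin{equation}\label{e:k2}
\|a\|_*^2\ge b/R+s^2+2s+2\ip{a'}z .
\end{equation}
Next we use a form of Wielandt's inequality:
\[
\|a+a'\|_*^2\le\|Q^{-1}\|\big(\|a-a'\|^2+4\ip a{a'}\big)
\le\kappa b+4\|Q^{-1}\|\ip a{a'} .
\]
By the parallelogram law,
\[
\|a\|_*^2+\|a'\|_*^2\le\tfrac12(\kappa+1)b+2\|Q^{-1}\|\ip a{a'} .
\]
Subtract twice \eqref{e:k2}. The terms containing $b$ add up to
$b\,(R(\kappa+1)-4)/(2R)$, which is at most $2\Lambda$ because
$0\le b\le4R^2$.
\end{proof}

\begin{theorem}\label{t:round}
Let $f:H\to\R\cup\{+\infty\}$ be lower semicontinuous, and let $\{x_n\}$ be
generated by Algorithm NSDM with $f(x_{n+1})<f(x_n)$ for all $n$. Assume that
$f\le f(x_n)$ on $[x_n,x_{n+1}]$ for all $n$, which is automatic for convex or
quasiconvex $f$, or else that $t_n\to0$. Let $\bar x$ be a cluster point at
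which $f$ has a $(Q,R)$-round kink. If
\[
R(\kappa+1)\le4,
\]
then $\bar x$ is stationary. For arbitrary $R$ and $\kappa$,
\begin{equation}\label{e:slope}
s^2+2s\le\Lambda\quad\text{whenever }\|e\|_Q=1\text{ and }s:=-f'(\bar x;e)>0 .
\end{equation}
\end{theorem}

\begin{proof}
We translate and move the linear part of $g$ into $p$, so that $\bar x=0$,
$f(0)=0$ and $\nabla g(0)=0$. Then $f(x)=p(x)+o(\|x\|)$ and $f'(0;\cdot)=p$. If
$\Lambda=0$, then \eqref{e:slope} gives $p\ge0$, which implies stationarity. So
it suffices to prove \eqref{e:slope}. Fix $e$ and $s$ as there.

Since $f$ is continuous at the cluster point $0$, the values $f(x_n)$ decrease
strictly to $0$. Thus $f(x_n)>0$, $x_n\ne0$ and $t_n>0$ for all $n$. Put
\[
r_n:=\|x_n\|_Q,\qquad z_n:=x_n/r_n,\qquad a_n:=\nabla p(x_n).
\]
The sequence $\{a_n\}$ is bounded. Also $\|a_n\|\ge s/\|e\|$, because
$\ip{a_n}e\le p(e)=-s$.

Call a sequence of indices $n_k\to\infty$ \emph{good} if $x_{n_k}\to0$. In
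Steps 1--3, all limits are taken as $n$ runs through an arbitrary good
sequence. Given $\varepsilon>0$, the function $g$ is eventually
$\varepsilon$-Lipschitz near $x_n$. Then
$\ip{v_n}h\le\ip{a_n}h+\varepsilon\|h\|$ for all $h$. Moreover,
$0\le\pm\ip{a_n}{u_{n-1}}+\varepsilon$, because $x_n$ is an interior minimizer
on the preceding search ray. Hence
\begin{equation}\label{e:asym}
v_n-a_n\to0,\qquad\ip{a_n}{u_{n-1}}\to0 .
\end{equation}

\emph{Step 1: $\liminf p(z_n)>0$.} Put $\tau:=1/(R\|Q\|)$. We apply
\eqref{e:round} to $y=z_n-\tau a_n$ and use $\|y\|_Q\le(1+\|y\|_Q^2)/2$. This
gives
\[
p(z_n-\tau a_n)\le p(z_n)-\tau\|a_n\|^2+\tfrac12R\tau^2\|a_n\|_Q^2
\le p(z_n)-\tfrac12\tau\|a_n\|^2 .
\]
On the other hand, by \eqref{e:exact} and \eqref{e:asym},
\[
0<f(x_{n+1})\le f(x_n-\tau r_nv_n)=r_n\big(p(z_n-\tau a_n)+o(1)\big).
\]
Thus $\liminf p(z_n)\ge\tau s^2/(2\|e\|^2)>0$.

\emph{Step 2: if $\{n_k\}$ is good, so is $\{n_k-1\}$.} It suffices to show
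that $t_{n-1}\to0$. Otherwise we pass to a subsequence with
$t_{n-1}\ge\sigma_0>0$. By hypothesis we then have $f\le f(x_{n-1})$ on
$[x_{n-1},x_n]$. Put $y_n:=-u_{n-1}$. Given $\varepsilon>0$, choose
$\sigma\in(0,\sigma_0]$ such that $f(x)\ge p(x)-\varepsilon\|x\|$ on
$B(0,2\sigma)$. Then
\[
\sigma\big(p(y_n)-\varepsilon\big)+o(1)\le f(x_n+\sigma y_n)\le f(x_{n-1})\to0 .
\]
As $\varepsilon$ is arbitrary, $\limsup p(y_n)\le0$. By \eqref{e:round} and
\eqref{e:asym}, it follows that $\|y_n\|_Q-\ip{Qz_n}{y_n}\to0$. Consequently
\[
\Big\|z_n-\frac{y_n}{\|y_n\|_Q}\Big\|_Q^2
=\frac{2\big(\|y_n\|_Q-\ip{Qz_n}{y_n}\big)}{\|y_n\|_Q}\to0 .
\]
Since $p$ is Lipschitz, $\limsup p(z_n)\le0$. This contradicts Step 1.

\emph{Step 3: the change of $\|a_n\|_*^2$ in one iteration.} By Step 1,
$r_n=O(f(x_n))$. By Step 2, $f(x_n)<f(x_{n-1})=O(r_{n-1})$. Hence
$t_{n-1}=\|x_n-x_{n-1}\|=O(r_{n-1})$. Eventually $p(x_n)>0$, so
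\eqref{e:asym} gives
\[
\ip{a_n}{z_{n-1}}=\frac{p(x_n)-t_{n-1}\ip{a_n}{u_{n-1}}}{r_{n-1}}\ge-o(1).
\]
By Step 2, \eqref{e:asym} applies to $n-1$ as well as to $n$. Therefore
\[
\ip{a_n}{a_{n-1}}=-\|v_{n-1}\|\ip{a_n}{u_{n-1}}+o(1)\to0 .
\]
Proposition \ref{p:key}, with $x=x_{n-1}$ and $x'=x_n$, now yields
\begin{equation}\label{e:drop}
\limsup\big(\|a_n\|_*^2-\|a_{n-1}\|_*^2\big)\le2(\Lambda-s^2-2s).
\end{equation}

Finally, fix a good sequence $\{n_k\}$ and an integer $N\ge1$. By Step 2,
$\{n_k-j\}$ is good for $j=0,\dots,N-1$. Adding the corresponding inequalities
\eqref{e:drop}, we obtain
\[
-\sup_n\|a_n\|_*^2\le\limsup_k\big(\|a_{n_k}\|_*^2-\|a_{n_k-N}\|_*^2\big)
\le2N(\Lambda-s^2-2s).
\]
Dividing by $N$ and letting $N\to\infty$ proves \eqref{e:slope}.
\end{proof}

The next example shows that the constant $4$ cannot be increased.

\begin{example}\label{x:three}
Let $Q$ be any positive definite $m\times m$ matrix with $\kappa>3$. Scaling
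the objective does not affect the iterates, so we may assume that $Qe_1=e_1$
and $Qe_2=\kappa e_2$ for orthonormal vectors $e_1,e_2$. Choose $\theta$ with
$2/(\kappa-1)<\theta<1$ and put
\[
\nu:=\sqrt{1+\kappa\theta^2},\qquad\gamma:=\frac{\kappa\theta-1}\nu,\qquad
\lambda:=\frac{1-\theta}{1+\theta}\in(0,1).
\]
We have $\gamma>1$, because $\kappa\theta>1$ and
$(\kappa\theta-1)^2-\nu^2=\kappa\theta((\kappa-1)\theta-2)>0$. Let
\[
f(x):=\gamma\ip{e_1}x+\max\{0,\|x\|-2\}^2+\|x\|_Q,\qquad
x_n:=\lambda^n\big(e_1+(-1)^n\theta e_2\big).
\]
Then $f$ is convex and coercive, and
\[
\nabla f(x_n)=\frac{\kappa\theta}\nu\big(e_1+(-1)^ne_2\big),\qquad
x_n-x_{n+1}=\frac{2\theta\lambda^n}{1+\theta}\big(e_1+(-1)^ne_2\big).
\]
Consecutive gradients are orthogonal. Also $f$ is strictly convex on each
search line, since these lines miss the origin. Hence $\{x_n\}$ is the unique
run of Algorithm NSDM from $x_0$. It converges to $0$, although
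$f'(0;-e_1)=1-\gamma<0$.

Here $R=1$ and $\Lambda=\kappa-3$. For $s=\gamma-1$ we have
$s^2+2s\to\kappa(\kappa-3)/(\kappa+1)$ as $\theta\to1$. So for $R=1$ the bound
\eqref{e:slope} is sharp up to the factor $\kappa/(\kappa+1)$.
\end{example}

We now apply these results to convex functions. The next theorem extends
\cite[Theorem 3.4]{WH}, in which every subdifferential is a single point. We
call a set $C$ \emph{acute} if $\ip vw>0$ for all $v,w\in C$.

\begin{theorem}\label{t:convex}
Let $f:\R^m\to\R\cup\{+\infty\}$ be lower semicontinuous and convex, and let
$\Omega$ be bounded and contained in the interior of $\dom f$.

{\rm(i)} All infinite runs of Algorithm NSDM starting in $\Omega$ satisfy
$f(x_n)\to\min f$ if and only if $\partial f(x)$ is acute for every
$x\in\Omega$ that is not a minimizer.

{\rm(ii)} Suppose that, for each such $x$, the set $\partial f(x)$ is either
acute or an $m$-dimensional ellipsoid whose longest axis is at most $\sqrt3$
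times its shortest. Then $f(x_n)\to\min f$ for every infinite run that starts
in $\Omega$ and uses subgradients of least norm.
\end{theorem}

\begin{proof}
The set $\Omega$ is compact and $f$ is locally Lipschitz around it. So each run
has a cluster point $\bar x\in\Omega$, and $f(x_n)\to f(\bar x)$. Suppose that
$\bar x$ is not a minimizer, and put $C:=\partial f(\bar x)$.

If $C$ is acute, then compactness of $C$ and upper semicontinuity of
$\partial f$ show that $f$ is acute at $\bar x$. This contradicts Theorem
\ref{t:main} and proves sufficiency in (i). For necessity, let $x\in\Omega$ not
be a minimizer, and let $v,w\in\partial f(x)$ satisfy $\ip vw\le0$. Then
$f(x-tv)\ge f(x)-t\ip wv\ge f(x)$ for all $t\geq0$. Thus $x_n=x$, $v_n=v$,
$t_n=0$ defines a run that does not minimize $f$.

For (ii) it remains to exclude the case of an ellipsoid $C$. Its support
function $p$ is the sum of a linear function and a norm $\|\cdot\|_Q$ with
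$\kappa(Q)\le3$. Let $y_k\to\bar x$ with $y_k\ne\bar x$, and let
$w_k\in\partial f(y_k)$. Pass to any subsequence along which
$h_k:=(y_k-\bar x)/\|y_k-\bar x\|\to h$ and $w_k\to w\in C$. Monotonicity gives
$\ip{w_k-v}{h_k}\ge0$ for all $v\in C$. So $w$ maximizes $\ip\cdot h$ over $C$,
that is, $w=\nabla p(h)$. It follows that $w_k-\nabla p(y_k-\bar x)\to0$.

Hence the gradient of the locally Lipschitz function $f-p(\cdot-\bar x)$, which
exists almost everywhere near $\bar x$, tends to $0$ at $\bar x$. This function
is therefore strictly differentiable at $\bar x$, and $f$ has a $(Q,1)$-round
kink there. By \eqref{e:least} the run is strictly descending. Theorem
\ref{t:round} shows that $\bar x$ is a minimizer, a contradiction.
\end{proof}

\begin{theorem}\label{t:norms}
Let $g:H\to\R$ be convex and $C^1$, let $b_1,\dots,b_l\in H$ be distinct, and
let
\[
f(x):=g(x)+\sum_{i=1}^l\|x-b_i\|_{Q_i},\qquad\kappa(Q_i)\le3 .
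\]
Then every cluster point of Algorithm NSDM with subgradients of least norm
minimizes $f$. Conversely, for each positive definite matrix $Q$ with
$\kappa(Q)>3$, there is a convex $C^1$ function $g$ for which this conclusion
fails for $g+\|\cdot\|_Q$.
\end{theorem}

\begin{proof}
Away from the points $b_i$ the function $f$ is $C^1$, so it is acute at each
nonstationary point there, and Theorem \ref{t:main} applies. At $b_i$ it has a
$(Q_i,1)$-round kink, and Theorem \ref{t:round} applies by \eqref{e:least}. The
converse is Example \ref{x:three}.
\end{proof}

\begin{remark}
Theorem \ref{t:norms} includes the Fermat--Weber function
$\sum_i\omega_i\|x-b_i\|$ with $\omega_i>0$. Its subdifferential at a
nonoptimal $b_i$ is a ball, in which angles arbitrarily close to $\pi$ can
occur. Kuhn \cite{Ku} showed that such points repel the iterates of Weiszfeld's
method. His argument uses the explicit formula for that method's step, which is
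not available for exact line search.
\end{remark}

In infinite dimensions, the angles in Definition \ref{d:acute} cannot be read
from the single set $\partial f(\bar x)$. The last example shows that even
\cite[Theorem 3.4]{WH} fails in $\ell^2$.

\begin{example}
Let $e_0,e_1,\dots$ be an orthonormal basis of $H=\ell^2$, and let $P$ be the
orthogonal projection onto $e_0^\perp$. For $n\ge1$ put
\[
v_n:=e_0+e_n-e_{n+1},\qquad x_n:=\sum_{j\ge n}4^{-j}v_j,\qquad
w_n:=v_n-\tfrac18Px_n .
\]
Let $D$ be the closed convex hull of $\{w_n\}$, and define
\begin{gather*}
F(w):=\frac1{32}\sum_{j\ge1}4^{-j}\ip w{e_j}^2,\qquad
h(x):=\max_{w\in D}\{\ip wx-F(w)\},\\
f(x):=h(x)+\tfrac1{16}\|Px\|^2+\max\{0,\|x\|-1\}^2 .
\end{gather*}
The set $D$ is weakly compact and lies in the hyperplane $\ip w{e_0}=1$, on
which $F$ is strictly convex. So the maximum defining $h(x)$ is attained at
exactly one point, and this point is the only element of $\partial h(x)$. Thus
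$f$ is convex, continuous, coercive and G\^ateaux differentiable everywhere.
Also $\ip{\nabla f(0)}{e_0}=1$, so $0$ is not a minimizer.

The product $\ip{v_n}{v_k}$ equals $3$, $0$ or $1$ according as $|n-k|$ is $0$,
$1$ or larger. Hence, for $k\ne n$,
\[
\ip{x_n}{v_n-v_k}\ge2\cdot4^{-n}-3\sum_{j>n}4^{-j}=4^{-n}.
\]
We have $\|x_n\|\le\min\{3\cdot4^{-n},2/3\}$ and $\|w_n\|\le2$. Since $Pw_n$
involves only the vectors $e_j$ with $j\ge n$, we also have
$\|\nabla F(w_n)\|\le4^{-n}/8$. Therefore
\[
\ip{x_n-\nabla F(w_n)}{w_n-w_k}
\ge4^{-n}\Big(1-\frac18\cdot3\cdot\frac43-\frac18\cdot4\Big)=0 .
\]
So $w_n$ attains the maximum defining $h(x_n)$, and $\nabla f(x_n)=v_n$. Now
$x_{n+1}=x_n-4^{-n}v_n$, $\ip{v_n}{v_{n+1}}=0$, and $f$ is strictly convex on
each search line because $Pv_n\ne0$. Thus $\{x_n\}$ is the unique run of
Algorithm NSDM from $x_1$, and it converges in norm to the nonstationary
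point $0$.
\end{example}

\section{Concluding Remarks}

The prox-regularity and Lipschitz hypotheses in the theorem of Wei and He can
be replaced by a single condition on the angles between nearby subgradients,
and the right angle is the exact threshold. For convex functions and
subgradients of least norm, the method also passes obtuse kinks that are
sufficiently round. For ellipsoidal kinks the exact threshold is condition
number $3$, independently of the dimension. Our conclusions concern cluster
points, since the whole sequence may diverge even for smooth convex functions
in the plane \cite{BP}. We have not characterized all convex sets that can
occur as the subdifferential at a nonstationary limit of the least-norm method.

\end{document}
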